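# Minimax Finite Time Identification of Closed Loop Systems from Outputs Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine when a discrete time LTI plant can be learned from the outputs of a fixed feedback loop with no external excitation, and at what rate. Under a static gain and Gaussian noise this is impossible. It becomes possible as soon as the measurement noise is non-Gaussian and the state matrix $A$ is invertible. The plant may be unstable and of unknown order, the controller may be dynamic, and the process noise may have any unknown distribution of finite variance. For multiple outputs under a static gain we give a necessary and sufficient condition. Given six moments, a regularized least squares estimator has error $\tilde{\mathcal O}\big(1/(\det(A)^2\sqrt T)\big)$ after $T$ samples, with constants independent of the order. A matching lower bound shows that the dependence on both $T$ and $\det A$ is optimal up to logarithms.**

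## I. Introduction

Much of the data from engineered systems is recorded while a fixed controller runs and no test signal is applied. One would like to learn a linear time invariant (LTI) model from such records, but the classical theory is discouraging. Under the law $u_t=Ky_t$ the input merely repeats the output. The known identifiability conditions call for an external signal, switching between gains, or a controller that is complex enough relative to a known plant order [1], [2].

Finite time guarantees have the same requirements. The open loop results [3], [4] use random inputs, and the closed loop results [5], [6] inject excitation. The analysis in [7] assumes a persistently exciting controller, and the output only method of [8] uses known variations of the gain. Jones and Dahleh [9] posed the problem with none of these aids: a static gain, an unknown order, and outputs alone. They proposed regressing the output on its past, for stable plants with Gaussian noise. They left open unstable plants without excitation, dynamic controllers, and the limits of what outputs can reveal.

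In statistics, non-Gaussianity has been known to restore identifiability since Reiersøl [10]. It permits blind deconvolution of a single source [11], and closed loop identification from an unmeasured non-Gaussian input when all other disturbances are Gaussian [12]. It also identifies partially observed autoregressions with independent noise coordinates, under rank conditions [13], and certain earnings processes [14]. These are identifiability or asymptotic results. They do not cover a plant of unknown order whose state is driven by a non-Gaussian vector with dependent coordinates.

This paper answers the questions of [9] for plants with $\det A\neq0$, a class that contains every delay-free sampled continuous time plant.

1. Theorem III.6 shows that non-Gaussian measurement noise gives identifiability under any stabilizing LTI controller, and gives an exact criterion under a static gain. The Gaussian model of [9] fails this criterion.
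2. Theorem III.8 gives a polynomial time estimator with error $\tilde{\mathcal O}\big(1/(\det(A)^2\sqrt T)\big)$. It needs neither the order nor a lower bound on any Hankel singular value.
3. Theorem IV.1 shows that this rate is minimax optimal up to logarithms, already for plants of order two.

Measurement noise passes through the controller, so it acts as a hidden test signal. The difficulty is to separate it from process noise that is equally non-Gaussian. We construct an all-pass filter whose output shares exactly one noise vector with $y_0$, the measurement noise $v_0$. We never estimate this filter. Instead we prove that any filter which nearly satisfies the same linear equations works nearly as well. The argument draws on three earlier ideas: filtering out a hidden state [13], isolating one shock at the extreme lag of a moving average [15], and using the Hessian of a log characteristic function [16].

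Section II sets up the model and the estimator. Section III proves the identifiability criterion and the error bound. Section IV proves the lower bound, and Section V concludes.

## II. Notation and Preliminaries

We consider the loop

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad u=K(z)y, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Here $z$ is the forward shift and $K$ is a proper rational controller, called *static* if it is constant. Only $y$ is observed.

**Assumption II.1.** *The pair $(A,C)$ is observable and $\det A\ne0$. The closed loop is internally stable and in steady state. The sequences $v$ and $w$ are i.i.d., independent of each other, centered and of finite variance, and $R=\mathbb E v_0v_0^\top\succ0$.*

Such a loop is called *admissible*. Define

$$G=C(zI-A)^{-1}B,\qquad S=(I-GK)^{-1},\qquad H=SC(zI-A)^{-1}.$$

Both $S=\sum_{k\geq0} S_kz^{-k}$ and $H=\sum_{k\geq0} H_kz^{-k}$ are stable, $S_0=I$, $H_0=0$, and

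$$y_t=\sum_{k\ge0}(S_kv_{t-k}+H_kw_{t-k}). \tag{2}$$

Our target is the sensitivity function $S$, or equivalently $GK=I-S^{-1}$. It determines $G$ when $K$ is known and has full row rank. Input delays and actuator dynamics may be counted as part of $K$. The finite time bounds use one more assumption.

**Assumption II.2.** *For some $L\geq1$ and $\rho\in(0,1)$ we have $R\succeq I/L$ and $\|S_kv_0+H_kw_0\|_{L^6}\le L\rho^k$ for all $k\ge0$.*

Every admissible loop whose noises have six moments satisfies this for some $L$ and $\rho$.

For a matrix function $h=\sum_{j\in\mathbb Z}h_jz^{-j}$ on the unit circle, write

$$[h]_0=h_0,\quad [h]_-=\sum_{j\ge1}h_jz^{-j},\quad \|h\|_2^2=\sum_j\|h_j\|_F^2,\quad \|h\|_\infty=\sup_{|z|=1}\|h(z)\|.$$

We call $h$ *anticausal* if $[h]_-=0$. Products of anticausal functions are anticausal, and their constant coefficients multiply.

For $\omega\in\mathbb R^p$ let $e_\omega=\exp(\mathrm i\omega^\top y_0)$ and $\phi_\omega=\mathbb Ee_\omega$. For centered random vectors define the bilinear form

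$$\mathcal M_\omega(\xi,\xi')=\phi_\omega\mathbb E[\xi\xi'^\top e_\omega]-\mathbb E[\xi e_\omega]\,\mathbb E[\xi'e_\omega]^\top-\phi_\omega^2\,\mathbb E[\xi\xi'^\top]. \tag{3}$$

Put $N_\omega=\mathcal M_\omega(v_0,v_0)$. If $\psi_v$ is the log characteristic function of $v_0$, then wherever $\phi_\omega\neq0$,

$$N_\omega=-\phi_\omega^2\big(\nabla^2\psi_v(\omega)+R\big). \tag{4}$$

Fix a finite set $\Omega\subset\mathbb R^p$. Let $\kappa$ be the smallest singular value of the vertical stack of the $N_\omega$, $\omega\in\Omega$. This number measures non-Gaussianity, and it is zero for Gaussian $v$.

The estimator uses the functions

$$\Phi=\sum_{j\in\mathbb Z}\mathbb E[y_jy_0^\top]z^{-j},\qquad M=\sum_{j\in\mathbb Z}\big[\mathcal M_\omega(y_j,y_k)\big]_{\omega\in\Omega,\,k\ge0}\,z^{-j},$$

where the blocks indexed by $(\omega,k)$ are placed side by side. Given $T\ge2$ and $\delta\in(0,1)$, set

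$$r=\left\lceil\frac{\log T}{\log(1/\rho)}\right\rceil,\qquad \ell=\lceil\sqrt T\rceil,\qquad \lambda=\sqrt{\frac{r^3}{\delta T}}.$$

From $y_{1-r},\dots,y_{T+r}$ form $\hat\Phi$ and $\hat M$ as follows. In the blocks with $|j|\le r$ and $k\le r$, replace each expectation by its average over the time shifts $1,\dots,T$. Set all other blocks to zero. Let $\hat f$ solve the regularized least squares problem

$$\min_f\ \|[f\hat\Phi]_0-I\|_F^2+\|[f\hat\Phi]_-\|_2^2+\|[f\hat M]_-\|_2^2+\lambda^2\|f\|_2^2 \tag{5}$$

over $f=\sum_{|j|\le\ell}f_jz^{-j}$ with $f_j\in\mathbb C^{p\times p}$. Let $\hat X=[\hat f\hat M]_0$, and let $\hat X_k$ be the vertical stack of its blocks $(\omega,k)$, $\omega\in\Omega$. With $\dagger$ denoting the pseudoinverse, the estimate is

$$\hat S=I+\sum_{k=1}^r\operatorname{Re}\big(\hat X_0^\dagger\hat X_k\big)^\top z^{-k}. \tag{6}$$

Besides the data, this procedure uses only $\Omega$, $\rho$ and $\delta$.

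## III. Closed Loop Parameter Estimation

All loops in this section are admissible. We first show that $\Phi$ and $M$ determine the block row

$$X=\big[R^{-1}N_\omega S_k^\top\big]_{\omega\in\Omega,\,k\ge0}$$

in a stable way. Identifiability and the error bound both follow from this.

**Lemma III.1.** *Let $\xi,\xi'$ be among the noise vectors $v_t,w_t$. Then $\mathcal M_\omega(\xi,\xi')=0$ unless both are the same $v_t$ with $t\le0$, or the same $w_t$ with $t\le-1$. If $\|S_kv_0+H_kw_0\|_{L^2}\le L\rho^k$ for all $k$, then for $j\in\mathbb Z$ and $k\geq0$,*

$$\|\mathbb Ey_jy_0^\top\|_F\le\frac{L^2\rho^{|j|}}{1-\rho^2},\qquad \|\mathcal M_\omega(y_j,y_k)\|_F\le\frac{3L^2\rho^{|j|+k}}{1-\rho^2}. \tag{7}$$

*Proof.* Suppose $\xi$ and $\xi'$ are distinct. By (2), $e_\omega$ is the product of a function of $\xi$, a function of $\xi'$, and a factor independent of both. So the first two terms of (3) cancel, and the third is zero. If $\xi=\xi'$ is independent of $y_0$, the first and third terms cancel and the second is zero.

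The form satisfies $\|\mathcal M_\omega(a,b)\|_F\le3\|a\|_{L^2}\|b\|_{L^2}$, so we may expand $y_j$ and $y_k$ by (2). This gives the bound $3L^2\sum_{t\le\min(0,j)}\rho^{j+k-2t}$, which is the second bound in (7). The first is obtained in the same way. □

By stability, (7) always holds for some $L,\rho$. In particular $\|\Phi\|_\infty$ and $\|M\|_\infty$ are finite.

The next result uses two standard facts. First, for observable $(A,C)$ there are polynomial matrices $D,E$ with $C(zI-A)^{-1}=D^{-1}E$ and $\det D=\det(zI-A)$ [17, Ch. 6]. Second, let $Q$ be a square rational matrix with $\det Q\not\equiv0$. Then $QQ^*=OO^*$ on the unit circle for a rational $O$ such that neither $O$ nor $O^{-1}$ has a pole in $|z|<1$. This is the matrix Fejér–Riesz theorem [18], applied to the numerator of $Q$ and to a scalar denominator.

**Proposition III.2.** *There is a rational $\theta$, unitary on the unit circle, such that $\theta S$ and $\theta H$ are anticausal. The matrix $\Delta=[\theta S]_0$ satisfies $|\det\Delta|\ge|\det A|$. Moreover, $\theta\Phi$ and $\theta M$ are anticausal, with*

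$$[\theta\Phi]_0=\Delta R,\qquad[\theta M]_0=\Delta RX. \tag{8}$$

*Proof.* Take $Q=DS^{-1}$ and $\theta=O^{-1}Q$. Then $\theta$ is unitary at all but finitely many points of the circle, so it has no poles there. The functions $\theta S=O^{-1}D$ and $\theta H=O^{-1}E$ have no poles in the open disc. They have none on the circle either, because $\theta$, $S$ and $H$ have none. Hence they are anticausal.

Let $\chi_A,\chi_K,\chi_{\rm cl}$ be the monic characteristic polynomials of the plant, controller and closed loop. The identity $\det(I-GK)=\chi_{\rm cl}/(\chi_A\chi_K)$ gives $\det Q=\chi_{\rm cl}/\chi_K$. By Jensen's formula, $\log|\det O(0)|$ is the mean of $\log|\det Q|$ over the circle. The mean of $\log|\chi_{\rm cl}|$ is zero by stability, and that of $\log|\chi_K|$ is nonnegative. Thus $|\det O(0)|\le1$, and $\Delta=O(0)^{-1}D(0)$ satisfies $|\det\Delta|\geq|\det A|$.

Finally let $\tilde y=\theta y$. The coefficients of $z^{-j}$ in $\theta\Phi$ and $\theta M$ are $\mathbb E\tilde y_jy_0^\top$ and $[\mathcal M_\omega(\tilde y_j,y_k)]_{\omega,k}$. The vector $\tilde y_j$ involves only $v_t,w_t$ with $t\ge j$. By independence and Lemma III.1, both coefficients vanish for $j\ge1$. For $j=0$ only $v_0$ contributes. Its coefficient is $\Delta$ in $\tilde y_0$ and $S_k$ in $y_k$, which gives (8). □

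We now show that $\theta$ can be replaced by any filter that makes $\Phi$ and $M$ nearly anticausal, however far that filter is from $\theta$.

**Proposition III.3.** *Every $p\times p$ function $f$ with $\|f\|_2<\infty$ satisfies*

$$\big\|[fM]_0-[f\Phi]_0X\big\|_F\le\frac{\|\Phi\|_\infty^{p-1}}{|\det A|\det R}\Big(\|\Phi\|_\infty\|[fM]_-\|_2+\|M\|_\infty\|[f\Phi]_-\|_2\Big).$$

*Proof.* Put $g=\det(\theta\Phi)$ and $V=\operatorname{adj}(\theta\Phi)\,\theta M$. Both are anticausal. By (8), $[g]_0=\det(\Delta R)$ and $[V]_0=[g]_0X$. Since $\operatorname{adj}(\theta\Phi)=\operatorname{adj}(\Phi)\operatorname{adj}(\theta)$, we have

$$g\,(fM)=(f\Phi)\,V.$$

Taking constant coefficients and rearranging gives

$$[g]_0\big([fM]_0-[f\Phi]_0X\big)=\big[[f\Phi]_-V\big]_0-\big[g\,[fM]_-\big]_0.$$

Since $\theta$ is unitary, $\|g\|_\infty\le\|\Phi\|_\infty^p$ and $\|V\|_\infty\le\|\Phi\|_\infty^{p-1}\|M\|_\infty$. The result follows from $|[g]_0|\ge|\det A|\det R$. □

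To pass from $X$ to $S$ we need the common kernel of the matrices $N_\omega$.

**Definition III.4.** *A nonzero $c\in\mathbb R^p$ is a Gaussian direction if $c^\top v_0$ is Gaussian and independent of $v_0-Rcc^\top v_0/(c^\top Rc)$.*

**Lemma III.5.** *Let $c\in\mathbb R^p$ be nonzero with $N_\omega c=0$ for all $\omega\in\mathbb R^p$. Then $c^\top v_0$ is Gaussian. If $p=1$ or $\|v_0\|$ has a finite exponential moment, then $c$ is a Gaussian direction.*

*Proof.* Normalize $c^\top Rc=1$, and write $g=c^\top v_0$, $a=Rc$ and $\tilde v=v_0-ag$. By (4) and $\nabla\psi_v(0)=0$, we have $c^\top\nabla\psi_v(\omega)=-a^\top\omega$ near zero. The joint log characteristic function of $(g,\tilde v)$ at $(s,\omega)$ is $\psi_v(sc+\omega-ca^\top\omega)$, so its derivative in $s$ is $-s$. Hence, near the origin,

$$\mathbb E\exp(\mathrm isg+\mathrm i\omega^\top\tilde v)=\exp(-s^2/2)\,\mathbb E\exp(\mathrm i\omega^\top\tilde v).$$

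Setting $\omega=0$ shows that $g$ has Gaussian moments, so it is Gaussian. If $p=1$ then $\tilde v=0$. Under an exponential moment both sides are real analytic, so they agree everywhere. □

Suppose that no $c^\top v_0$ with $c\neq0$ is Gaussian. Since $N_{-\omega}=\overline{N_\omega}$, the common kernel in $\mathbb C^p$ is spanned by real vectors, so it is trivial. Hence some set $\Omega$ of $p$ frequencies has $\kappa>0$. If both noises have an exponential moment, almost every such set does, by analyticity.

**Theorem III.6.** *(a) Suppose that no $c^\top v_0$ with $c\ne0$ is Gaussian. Then every admissible loop with the same output law has the same $GK$, whatever its order and noise distributions.*

*(b) Let $K$ be static and let $C$ have full row rank. Let $w_0$ be the sum of a nondegenerate Gaussian vector and an independent vector. Suppose that $p=1$ or $\|v_0\|$ has a finite exponential moment. Then the output law determines $GK$ among admissible loops with gain $K$ if and only if the range of $K^\top$ contains no Gaussian direction.*

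For $p=1$ and $K\ne0$, the condition in (b) says that $v_0$ is not Gaussian.

*Proof.* Mark a second admissible loop with primes. If the output laws agree, so do $\Phi$ and $M$, for every $\Omega$. Proposition III.3 with $f=(\Delta'R')^{-1}\theta'$ gives $X'=X$. The blocks with $k=0$ give $R'^{-1}N'_\omega=R^{-1}N_\omega$, and hence

$$N_\omega(S_k-S'_k)^\top=0\quad\text{for all }\omega\text{ and }k.$$

Lemma III.5 now proves (a).

For (b), note that $S-S'=S(G-G')KS'$. If $S\ne S'$, the first nonzero coefficient of $S-S'$ is therefore a coefficient of $(G-G')K$. By Lemma III.5, any nonzero row of it gives a Gaussian direction in the range of $K^\top$.

For the converse we use the freedom in choosing the state covariance of a stochastic realization [19]. Let $c=K^\top h$ be a Gaussian direction with $c^\top Rc=1$. Write $v_t=ag_t+\tilde v_t$ as in Lemma III.5, so that $c^\top a=1$ and $c^\top\tilde v_t=0$. Write $w_t=w^g_t+\tilde w_t$, where the Gaussian summand $w_t^g$ has covariance $\Sigma\succ0$. Put $F=A+BKC$ and $b=BKa$.

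The output is the sum of a part driven by $(\tilde v,\tilde w)$ and an independent Gaussian part. Let $P=FPF^\top+bb^\top+\Sigma$. The Gaussian part has autocovariances

$$CPC^\top+aa^\top\ \text{ at lag }0,\qquad CF^{j-1}(FPC^\top+ba^\top)\ \text{ at lag }j\ge1.$$

Choose $\gamma$ with $C\gamma=a$. For small $\epsilon>0$ define

$$B'=B-\tfrac{\epsilon}{1-\epsilon}A\gamma h^\top,\qquad A'=F-B'KC,\qquad b'=B'Ka,$$

$$P'=P+\epsilon\gamma\gamma^\top,\qquad \Sigma'=P'-FP'F^\top-(1-\epsilon)b'b'^\top.$$

Give $g_t$ variance $1-\epsilon$ and $w_t^g$ covariance $\Sigma'$. For small $\epsilon$ we have $\Sigma'\succ0$, and the loop with plant $(A',B',C)$ is admissible.

The part driven by $(\tilde v,\tilde w)$ is unchanged, since $B'K\tilde v_t=BK\tilde v_t$. The Gaussian part now has state covariance $P'$. Using $F\gamma=A\gamma+b$ we find

$$CP'C^\top+(1-\epsilon)aa^\top=CPC^\top+aa^\top,\qquad FP'C^\top+(1-\epsilon)b'a^\top=FPC^\top+ba^\top.$$

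So the output law is unchanged. However,

$$S'-S=-\tfrac{\epsilon}{1-\epsilon}C(zI-F)^{-1}A\gamma c^\top\ne0,$$

because $(F,C)$ is observable and $A\gamma\ne0$. □

Part (b) applies to the Gaussian model of [9], since a change of state coordinates makes $\Sigma'$ isotropic. Starting that model from $x_0=0$ replaces the output law by an equivalent measure, which does not affect consistency. The convergence asserted in [9, Theorem III.8] therefore cannot hold in general. Equation (6) of that paper omits the terms $CA^iw_{t-1-i}$, $i\ge1$, which are correlated with the regressors.

We turn to finite samples. For the rest of this section Assumption II.2 holds, and $\lesssim$ hides constants that depend only on $p,L,\rho,\Omega$. Write $Z=[\Phi\ \ M]$ and $\hat Z=[\hat\Phi\ \ \hat M]$.

**Lemma III.7.** *If $\lambda\le1$, then $\|\hat Z-Z\|_\infty\lesssim\lambda$ with probability at least $1-\delta$.*

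*Proof.* We use the projection method of [20]. Each scalar average in $\hat Z$ has the form $T^{-1}\sum_{t=1}^Tg_t$. Here $g_t$ is a product of at most two coordinates of $y_{t+j},y_{t+k}$ and possibly the factor $\exp(\mathrm i\omega^\top y_t)$.

Replace $(v_s,w_s)$ by an independent copy. This changes $y_j$ by at most $2L\rho^{j-s}\mathbf 1_{j\ge s}$ in $L^6$. By Hölder's inequality it changes $g_0$ in $L^2$ by an amount $d_s$ with $\sum_sd_s\lesssim1$, uniformly in $j,k$.

Let $\mathcal F_s$ be generated by the noise up to time $s$, and let $\Pi_s=\mathbb E[\cdot|\mathcal F_s]-\mathbb E[\cdot|\mathcal F_{s-1}]$. Then $g_t-\mathbb Eg_t=\sum_s\Pi_{t+s}g_t$ and $\|\Pi_{t+s}g_t\|_{L^2}\le d_s$. For fixed $s$ these terms are orthogonal in $t$. Hence each average has $L^2$ error at most $T^{-1/2}\sum_sd_s\lesssim T^{-1/2}$.

We bound $\|\hat Z-Z\|_\infty$ by $\sum_j\|\hat Z_j-Z_j\|_F$ and expand the error in (3) using $|\hat\phi_\omega|\le1$. There are three contributions.

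- Terms bounded by a constant times one averaging error contribute $\lesssim r^{3/2}/\sqrt T$ in $L^2$.
- Products of two errors, from the middle term of (3), contribute $\lesssim r^{3/2}/T$ in $L^1$, by Cauchy–Schwarz.
- The blocks set to zero contribute $\lesssim\rho^r\le1/T$, by (7).

The inequalities of Chebyshev and Markov give a total $\lesssim\lambda+\lambda^2$ with probability at least $1-\delta$. □

**Theorem III.8.** *Let Assumptions II.1 and II.2 hold. There is $c=c(p,L,\rho,\Omega)>0$ such that, if $\lambda\le c\,\kappa\det(A)^2$, then with probability at least $1-\delta$ the estimate (6) satisfies*

$$\|\hat S-S\|_2\lesssim\frac{1}{\kappa\det(A)^2}\sqrt{\frac{\log^3T}{\delta T}}.$$

*Proof.* Put $d=|\det A|$. Since $\|S_k\|_F^2/L\le\mathbb E\|S_kv_0\|^2\le L^2\rho^{2k}$, the quantities $\|S\|_\infty$, $\|X\|_F$ and $\kappa$ are $\lesssim1$. So is $\|Z\|_\infty$, by (7). Also $\|\Delta\|\le\|S\|_\infty$, so Proposition III.2 gives $d\lesssim1$ and $\|\Delta^{-1}\|\lesssim1/d$. For small $c$ we thus have $\lambda\le1$, and we work on the event of Lemma III.7.

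Define the residual

$$\mathcal R(f)=\big(\|[f\Phi]_0-I\|_F^2+\|[fZ]_-\|_2^2\big)^{1/2},$$

and define $\hat{\mathcal R}$ in the same way from $\hat Z$. The objective in (5) is $\hat{\mathcal R}(f)^2+\lambda^2\|f\|_2^2$, and

$$|\hat{\mathcal R}(f)-\mathcal R(f)|\le\|f(\hat Z-Z)\|_2\lesssim\lambda\|f\|_2. \tag{9}$$

The filter $f^\circ=(\Delta R)^{-1}\theta$ has $\mathcal R(f^\circ)=0$ and $\|f^\circ\|_2\lesssim1/d$. To make it feasible, let $\mathcal T$ multiply the coefficient of $z^{-j}$ by $(1-|j|/\ell)_+$. These weights are $1/\ell$-Lipschitz in $j$, so Young's inequality and (7) give

$$\|(\mathcal Tf^\circ)Z-\mathcal T(f^\circ Z)\|_2\le\frac{\|f^\circ\|_2}{\ell}\sum_j|j|\,\|Z_j\|\lesssim\frac\lambda d.$$

The map $\mathcal T$ preserves constant coefficients and anticausality. Hence $\mathcal R(\mathcal Tf^\circ)\lesssim\lambda/d$, and by (9) the objective at $\mathcal Tf^\circ$ is $\lesssim\lambda^2/d^2$. Optimality of $\hat f$ and a second use of (9) give

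$$\|\hat f\|_2\lesssim1/d,\qquad\mathcal R(\hat f)\lesssim\lambda/d.$$

Now decompose

$$\hat X-X=[\hat f(\hat M-M)]_0+\big([\hat fM]_0-[\hat f\Phi]_0X\big)+\big([\hat f\Phi]_0-I\big)X.$$

The first and third terms have Frobenius norm $\lesssim\lambda/d$. By Proposition III.3 the second has norm $\lesssim\lambda/d^2$. Therefore $\|\hat X-X\|_F\lesssim\lambda/d^2$.

Stack the blocks of $X$ into matrices $X_k$ as was done for $\hat X$, and let $E_k=\hat X_k-X_k$. Then $X_k=X_0S_k^\top$ and $\sigma_{\min}(X_0)\ge\kappa/\|R\|\geq\kappa/L^2$. For small $c$ the matrix $\hat X_0$ has full column rank and $\|\hat X_0^\dagger\|\lesssim1/\kappa$. For every $k\ge0$, including $k>r$ where $\hat X_k=0$,

$$\hat X_0^\dagger\hat X_k-S_k^\top=\hat X_0^\dagger(E_k-E_0S_k^\top).$$

Taking real parts and summing squares gives $\|\hat S-S\|_2\lesssim\lambda/(\kappa d^2)$. □

The Markov parameters of an unstable plant grow, so its error is best measured through stable coprime factors. This also gives reduced order models without knowledge of $n$.

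**Corollary III.8.1.** *Let $K$ be static with full row rank. Let $\tilde S=I+\tilde C(zI-\tilde F)^{-1}\tilde J$ be any stable approximation of $\hat S$, and put $\tilde B=\tilde JK^\dagger$ and $\tilde A=\tilde F-\tilde BK\tilde C$. There are stable left coprime factorizations*

$$G=(I+PK)^{-1}P,\qquad\tilde C(zI-\tilde A)^{-1}\tilde B=(I+\tilde PK)^{-1}\tilde P$$

*such that, on the event of Theorem III.8,*

$$\|\tilde P-P\|_\infty\lesssim\|K^\dagger\|\left(\|\tilde S-\hat S\|_\infty+\frac{\log^2T}{\kappa\det(A)^2\sqrt{\delta T}}\right).$$

*Proof.* Take $P=SG=(S-I)K^\dagger$ and $\tilde P=(\tilde S-I)K^\dagger$. The factorizations follow from $S=I+PK$ and the matrix inversion lemma. The identity $(I+PK)-PK=I$ and its analogue for $\tilde P$ give coprimeness. Finally, $\|\hat S-S\|_\infty\le\sqrt r\,\|\hat S-S\|_2+\sum_{k>r}\|S_k\|$, and the last sum is $\lesssim 1/T$. □

## IV. Lower Bound Results

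The proof of Theorem III.8 loses the factor $1/|\det A|$ twice, once in the size of the filter and once in Proposition III.3. We now show that no estimator avoids either loss. In this section $\lesssim$ hides absolute constants.

**Theorem IV.1.** *There are absolute constants $c_0,\kappa_0,L>0$ with the following property. For every $T\ge1$ and $0<d\le c_0$ there are two admissible SISO loops of order two, with $K=1$ and $d\le|\det A|\le5d$. Both satisfy Assumption II.2 with constants $L$ and $\rho=1/2$, and both have $\kappa\ge\kappa_0$ for $\Omega=\{1\}$. Every estimator based on $y_1,\dots,y_T$ satisfies, for one of the two loops,*

$$\mathbb P\left(\|\hat S-S\|_2\ge\frac{c_0}4\min\Big\{1,\frac1{d^2\sqrt T}\Big\}\right)\ge\frac13.$$

*The same bound holds for estimating the Markov parameters $(CB,CAB)$.*

*Proof.* **Step 1: a family of loops.** For $\beta\in[1,2]$, $|\tau|\le1/10$ and $|\mu|\le1/20$, put

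$$a=\frac{2\beta\mu}{1+2\beta\tau},\qquad U=1+\tfrac12z^{-1},\qquad D=\tau z^{-1}+\frac{\mu z^{-2}}{1-az^{-1}},$$

$$S=U-D/\beta,\qquad W=U+\beta D.$$

Then $|a|\le1/3$. Both $(1-az^{-1})W$ and $(1-az^{-1})S$ are polynomials in $z^{-1}$ of degree at most two. Their coefficients of $z^{-2}$ are $0$ and $-a(1+\beta^{-2})/2$ respectively. So $S-1$ and $z^{-1}W$ are strictly proper with denominator $z(z-a)$.

Take an observable pair $(F,C)$ with this characteristic polynomial, and choose $B,b$ with

$$S-1=C(zI-F)^{-1}B,\qquad z^{-1}W=C(zI-F)^{-1}b.$$

Let $A=F-BC$, $K=1$ and $w_t=b\,\xi_{t+1}$, for a scalar i.i.d. sequence $\xi$. Then $y=Sv+W\xi$. Since $\det(zI-A)=z(z-a)S$,

$$|\det A|=|\mu|\,\frac{\beta+1/\beta}{1+2\beta\tau}\in\big[|\mu|,5|\mu|\big].$$

Let $q=\beta^2/(1+\beta^2)$. Take $v_t$ to be a centered Poisson$(q)$ variable plus an independent $\mathcal N(0,q)$ variable. Define $\xi_t$ in the same way with $1-q$. Assumption II.2 then holds with $\rho=1/2$ and an absolute $L$. By (4), $|N_1|=q\,|\phi_1|^2\,|\exp(\mathrm i)-1|$. The inequality $1-\cos x\le x^2/2$ gives $|\phi_1|\ge\exp(-\mathbb Ey_0^2/2)$, so $\kappa\ge\kappa_0$.

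Let $\zeta$ equal $-1/\beta$ with probability $q$, and $\beta$ otherwise. For every $\beta$ it has mean zero and variance one. Write $y=U(v+\xi)+D(\beta\xi-v/\beta)$. By Poisson thinning,

$$y=U(\nu-1+e)+Ds,\qquad s_t=\tilde e_t+\sum_{i=1}^{\nu_t}\zeta_{ti}. \tag{10}$$

Here $\nu_t$ is Poisson$(1)$, $e_t$ and $\tilde e_t$ are standard Gaussian, and the $\zeta_{ti}$ are copies of $\zeta$. All of these are independent, because the Gaussian parts have covariance $\beta(1-q)-q/\beta=0$.

**Step 2: two hypotheses.** Let $\eta=c_0\min\{1,1/(d^2\sqrt T)\}$ and $\varepsilon=\eta d^2$. We choose two values of $(\beta,\tau,\mu)$ and mark the second with primes.

- If $\eta\ge d$, take $(1,\eta,d)$ and $(1,-\eta,-d)$. Then $|S_1-S'_1|=2\eta$. Here $s$ is symmetric given $\nu$, so we may replace $D'$ by $-D'$ in (10), and we do so.
- If $\eta<d$, take $(1,0,d)$ and $(1+\eta/d,0,d)$. Then $S_1=S'_1$ and $|S_2-S'_2|\ge\eta/2$.

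Since $CB=S_1$ and $CAB=S_2-S_1^2$, each of the two targets differs by at least $\eta/2$ between the hypotheses. By Le Cam's two point argument, it suffices to show that the laws of $y_1,\dots,y_T$ are within $1/3$ in total variation.

In both cases $|a-a'|\lesssim\min(\eta,d)$. So for an absolute constant $c_1$,

$$\|D\|_\infty\le h_1:=c_1\max(\eta,d),\qquad\|D'-D\|_\infty\le h_2:=c_1d\min(\eta,d),$$

and

$$h_1h_2+h_1^3|\beta-\beta'|\lesssim\varepsilon. \tag{11}$$

Put $J=[\,D/h_1\ \ \ (D'-D)/h_2\,]$, $\alpha=(h_1,0)^\top$ and $\alpha'=(h_1,h_2)^\top$. Then $D=J\alpha$ and $D'=J\alpha'$. For small $c_0$ we have $\|\alpha'\|\le\sqrt2h_1\le1$.

**Step 3: reduction to independent observations.** Given $(\nu,s)$, the sample is Gaussian with covariance at least $I/4$, because $|U|\ge1/2$. Setting $s_t=0$ for $t\le0$ shifts its mean by a vector of expected squared norm $2\sum_kkD_k^2\lesssim h_1^2$, and likewise for $D'$. This changes each law by $\lesssim h_1$ in total variation. We make this change.

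On the circle, $|U|^2\ge JJ^*/8$. So $Ue$ has the law of $J\gamma+\gamma^\circ$, where the $\gamma_t$ are i.i.d. $\mathcal N(0,I_2/8)$ and $\gamma^\circ$ is an independent stationary Gaussian process. Thus

$$y=U(\nu-1)+\gamma^\circ+J(\alpha s+\gamma),$$

with $\alpha's'$ in place of $\alpha s$ under the second hypothesis. The sample is therefore a fixed function of the $T$ independent pairs $(\nu_t,\alpha s_t+\gamma_t)$, $1\le t\le T$, and of further independent variables whose law is the same under both hypotheses.

**Step 4: the divergence of one pair.** We show that its Kullback–Leibler divergence is $\lesssim\varepsilon^2$. Condition on $\nu_t=j$ and split $\gamma_t$ into two independent halves of covariance $I/16$. Add the first half to $\alpha\tilde e_t$. The two resulting Gaussian laws have divergence $\lesssim\|\alpha\alpha^\top-\alpha'\alpha'^\top\|_F^2\lesssim\varepsilon^2$.

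If $j\ge1$, split the second half into $j$ i.i.d. pieces and add one to each $\alpha\zeta_{ti}$. After scaling, we must compare $Y=4\sqrt j\,\zeta\alpha$ with $Y'=4\sqrt j\,\zeta'\alpha'$, each observed in standard Gaussian noise. We use the moment expansion for Gaussian mixtures [21], [22].

Let $\pi,\pi'$ be the two densities and let $\varphi$ be the standard Gaussian density. Since $\mathbb EY'=0$, Jensen's inequality gives $\pi'\ge\varphi\exp(-\mathbb E\|Y'\|^2/2)$. Also $\int\pi\pi'/\varphi=\mathbb E\exp(Y^\top Y')$ for independent $Y,Y'$, and similarly for $\pi^2$ and $\pi'^2$. Expanding the exponentials,

$$\mathrm{KL}(\pi\|\pi')\le\int\frac{(\pi-\pi')^2}{\pi'}\le\exp\big(\mathbb E\|Y'\|^2/2\big)\sum_{k\ge2}\frac{\|\mathbb EY^{\otimes k}-\mathbb EY'^{\otimes k}\|_F^2}{k!}. \tag{12}$$

For $k\ge2$ we have $\|\alpha^{\otimes k}-\alpha'^{\otimes k}\|_F\le\sqrt2kh_1h_2$ and $|\mathbb E\zeta'^k|\le2^k$. The difference $|\mathbb E\zeta^k-\mathbb E\zeta'^k|$ is zero for $k=2$ and at most $c_2^k|\beta-\beta'|$ for $k\ge3$. By (11),

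$$\|\mathbb E\zeta^k\,\alpha^{\otimes k}-\mathbb E\zeta'^k\,\alpha'^{\otimes k}\|_F\le c_3^k\varepsilon.$$

So (12) is at most $\exp(c_4j)\varepsilon^2$, where $c_2,c_3,c_4$ are absolute. By data processing, the divergence given $\nu_t=j$ is $\lesssim(1+j\exp(c_4j))\varepsilon^2$. Its mean under the Poisson law is $\lesssim\varepsilon^2$.

By Pinsker's inequality and Step 3, the total variation distance between the original laws is $\lesssim h_1+\sqrt T\varepsilon\lesssim c_0$. This is below $1/3$ for small $c_0$. □

Consider the SISO loops that satisfy Assumptions II.1 and II.2 with the constants of Theorem IV.1, and have $\kappa\geq\kappa_0$ and $|\det A|\ge d$. Over this class the minimax error at a fixed confidence level, say $\delta=1/4$, is

$$\min\Big\{1,\ \frac1{d^2\sqrt T}\Big\}$$

up to a factor of order $\log^{3/2}T$. For the upper bound, use (6) when $\lambda\le c\,\kappa_0d^2$ and $\hat S=I$ otherwise.

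The construction also shows that invertibility of $A$ cannot be dropped from Theorem III.6. The parameters $(1,\tau,0)$ and $(1,-\tau,0)$ give different plants with non-Gaussian measurement noise, and by (10) their output laws are identical.

## V. Conclusion

A fixed feedback loop can be identified without excitation when its measurement noise is non-Gaussian and $A$ is invertible. Open loop stability and knowledge of the order are unnecessary. The worst case number of samples for accuracy $\epsilon$ is $\det(A)^{-4}\epsilon^{-2}$ up to logarithms. A continuous time plant sampled with period $h$ has $\det A=\exp(h\operatorname{tr}A_c)$, so the costly modes are those that die out within one sampling period.

The results rely on the measurement noise being i.i.d. and independent of the process noise. We have not optimized the dependence on $\kappa$, $\rho$, $p$ or $\delta$. Sharp dependence on these quantities, and an exact identifiability criterion under dynamic controllers, remain open.
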